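# Distributed Hypothesis Testing over a Noisy Channel: A Short Proof of Corrected Inner Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two terminals with finite-alphabet i.i.d. observations test between two joint distributions, using a discrete memoryless channel whose rows have a common support. Sreekumar and Gündüz stated two inner bounds on the resulting trade-off of error-exponents, one by separate coding and one by hybrid coding. Binary examples show that both bounds are false as printed. We correct two definitions in the first bound and one in the second, and prove the corrected bounds by a short first-moment argument. The proof never conditions on the encoder's choice of codeword, and it takes only the elementary estimates of the method of types as given. The lower bounds that Sreekumar and Gündüz derived for testing against independence and against dependence follow without correction.

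## I. Introduction

In distributed hypothesis testing (DHT) over a noisy channel, an observer describes its data $\mathbf U$ to a decision maker, who holds side information $\mathbf V$ and must choose between two laws for $(\mathbf U,\mathbf V)$. The main theorem of Sreekumar and Gündüz [1, Theorem 1] bounds the type II error-exponent that can be attained at a prescribed type I error-exponent. It uses separate hypothesis testing and channel coding (SHTCC). A companion result [1, Theorem 2] uses a joint scheme (JHTCC). This paper gives a short, self-contained analysis of both schemes.

### A. Background

For a noiseless link and a fixed type I error probability, quantization schemes are due to Ahlswede and Csiszár [2] and Han [3]. Shimokawa, Han and Amari [4] added binning with a universal decoder. Han and Kobayashi [5] obtained a positive type I exponent by quantizing each source type separately.

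Noisy channels were treated in [6], [7], using the specially protected message of Borade, Nakiboğlu and Zheng [8]. Other bounds on the trade-off appear in [9] for noiseless links and in [10] for noisy ones. The closest short analysis we know is that of Kochman and Wang [11], for a noiseless link and vanishing type I error probability. Like ours, it tracks wrong codewords that have large empirical mutual information with the side information.

A technical obstacle in [1] is that the encoder's choice depends on the whole codebook. Given that choice, the other codewords no longer have their original law. This is handled there by a dependence estimate from [6], of the kind developed for hybrid coding in [12].

### B. Contributions

(i) **The printed theorems cannot be proved, because they are false** (Proposition 1). In [1, Theorem 1], a supremum is interchanged with an average. In both theorems, one exponent overlooks that a wrongly decoded codeword may belong to a different source type. We change only the three affected definitions. Each change can lower the bound, and omitting any one of them leaves a false statement.

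(ii) We prove the corrected theorems (Theorems 1 and 2) for all the sources, channels and parameters allowed in [1]. The lower bounds in [1, Corollaries 1 and 2] hold as printed (Corollary 1).

The simplification rests on one observation. If the codebook is just large enough to cover, a source sequence has only about $n^2$ matching codewords on average. Summing over all matches, chosen or not, therefore costs nothing in the exponent, and in each term of the sum the other codewords are independent. The resulting estimate (Lemma 2) serves under both hypotheses, with or without binning and channel errors.

This replaces the dependence estimate, the random binning map, the covering lemma, and the error analyses that [1] imports from [5] and [6]. Two Chernoff bounds replace [1, Proposition 1].

We claim no novelty for the individual tools. The architecture is that of [1], fixed bins are used in [7], [11], the channel code combines [8] with Gallager's expurgation [13], and union bounds over codeword indices are standard.

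### C. Organization

Section II fixes the setting and Section III states the results. Section IV contains the achievability proofs, and Section V concludes. The appendices verify the counterexamples and are not used in Section IV.

## II. Preliminaries

### A. Notation

Alphabets are finite and logarithms are natural. Bold letters denote sequences of length $n$. The marginals of a probability mass function (PMF) $T$ are written $T_U$, $T_{UW}$, and so on. Information measures under $T$ are $H_T$ and $I_T$, and $I(\mathbf v;\mathbf w)$ is the mutual information of the joint type of $(\mathbf v,\mathbf w)$. We put $a^+=\max\{a,0\}$.

We write $a_n\lesssim b_n$ if $a_n\le e^{o(n)}b_n$, uniformly over types, sequences and indices, and $a_n\doteq b_n$ if this holds in both directions. A bound with exponent $\infty$ means that it holds with every finite exponent.

We use three standard facts [14, Ch. 2]. Here $T$ is a joint type of length-$n$ sequences, and $\mathbf s$ is a fixed, possibly constant, sequence of type $T_S$.

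- **(T1)** The number of types is polynomial in $n$.
- **(T2)** If $\mathbf Z$ is the output of a memoryless kernel $F$ with input $\mathbf s$, then $(\mathbf s,\mathbf Z)$ has type $T$ with probability $\doteq e^{-nD(T\|T_SF)}$.
- **(T3)** Let $(\mathbf s,\mathbf z)$ have type $T_{SZ}$, and let $\mathbf W$ be uniform subject to $(\mathbf s,\mathbf W)$ having type $T_{SW}$. Then $(\mathbf s,\mathbf z,\mathbf W)$ has type $T$ with probability $\doteq e^{-nI_T(Z;W|S)}$.

### B. Problem Formulation

The pair $(\mathbf U,\mathbf V)$ has law $P_{UV}^{\otimes n}$ under $H_0$ and $Q_{UV}^{\otimes n}$ under $H_1$. The observer maps $\mathbf U$, possibly at random, to $\mathbf X\in\mathcal X^n$. A memoryless channel $\Gamma=P_{Y|X}$ produces $\mathbf Y$. As in [1], the rows of $\Gamma$ have a common support, so after deleting unused outputs all its entries are positive.

The decision maker accepts or rejects $H_0$ on seeing $(\mathbf V,\mathbf Y)$. Let $\alpha_n$ be the probability of rejection under $H_0$, and $\beta_n$ that of acceptance under $H_1$.

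**Definition 1 (Error-exponent trade-off).** A pair $(\kappa_\alpha,\kappa_\beta)$ is achievable if some sequence of codes has $\alpha_n\lesssim e^{-n\kappa_\alpha}$ and $\beta_n\lesssim e^{-n\kappa_\beta}$. We write $\kappa(\kappa_\alpha)$ for the supremum of the $\kappa_\beta$ such that $(\kappa_\alpha,\kappa_\beta)$ is in the closure of the achievable set.

Throughout, $\kappa_\alpha>0$ is fixed, and $G$ stands for either $P$ or $Q$.

## III. Main Results

### A. Inner Bound via the SHTCC Scheme

Fix $R\ge0$ and a PMF $P_{SX}$ with $\mathcal S=\mathcal X$, and let $P_{SXY}=P_{SX}\Gamma$. Define

$$\psi_s(\lambda)=\log\sum_yP_{Y|S}(y|s)^{1-\lambda}\,\Gamma(y|s)^\lambda,\qquad \psi=\sum_sP_S(s)\psi_s,$$

$$Z(x,x')=\sum_y\sqrt{\Gamma(y|x)\Gamma(y|x')},\qquad c_r(s)=\sum_{x,x'}P_{X|S}(x|s)P_{X|S}(x'|s)Z(x,x')^{1/r}.$$

Fix $\theta\in(\psi'(0),\psi'(1))$, which is the interval $(-\theta_{\rm l},\theta_{\rm u})$ of [1]. The channel exponents are

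$$E_{\rm sp}=\sup_{\lambda\in\mathbb R}\{\lambda\theta-\psi(\lambda)\},\qquad E_{\rm ex}=\sup_{r\ge1}\Big\{-rR-r\log\sum_sP_S(s)c_r(s)\Big\}.$$

Fix a finite set $\mathcal W$ and a continuous map $\omega$ from PMFs on $\mathcal U$ to kernels from $\mathcal U$ to $\mathcal W$. For a PMF $T$ on $\mathcal U\times\mathcal V\times\mathcal W$, let

$$D_G(T)=D(T\|G_{UV}T_{W|U})=D(T_{UV}\|G_{UV})+I_T(U,V;W)-I_T(U;W).\tag{1}$$

The last expression shows that $D_G$ is lower semicontinuous. Set

$$\mathcal L=\{T:\ D_P(T)\le\kappa_\alpha,\ T_{UW}=T_U\,\omega(T_U)\},$$

$$\zeta=\max_{T\in\mathcal L}I_T(U;W),\qquad \rho=\min_{T\in\mathcal L}I_T(V;W),\qquad b=\rho-(\zeta-R)^+.$$

Let $E_{\rm b}=b$ if $R<\zeta$, and $E_{\rm b}=\infty$ otherwise. In the following minima, $T$ ranges over all PMFs, while $\hat T$ and $\check T$ range over $\mathcal L$:

$$\begin{aligned}
E_1&=\min\{D_Q(T):T_{UW}=\hat T_{UW},\ T_{VW}=\hat T_{VW}\},\\
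E_2&=\min\{D_Q(T):T_{UW}=\hat T_{UW},\ T_V=\hat T_V,\ H_T(W|V)\ge H_{\hat T}(W|V)\}+E_{\rm b},\\
E_3&=\min\{D_Q(T):T_{UW}=\check T_{UW},\ T_V=\hat T_V\}+b+E_{\rm ex},\\
E_4&=\min D(\hat T_V\|Q_V)+b+E_{\rm sp}-\theta.
\end{aligned}$$

**Theorem 1 (Corrected SHTCC bound).** For every $(\omega,R,P_{SX},\theta)$ as above with $\min\{E_{\rm sp},E_{\rm ex},E_{\rm b}\}\ge\kappa_\alpha$,

$$\kappa(\kappa_\alpha)\ge\min\{E_1,E_2,E_3,E_4\}.$$

**Remark 1 (The two corrections).** Optimizing over the parameters gives [1, Theorem 1] with two changes. The further condition $\zeta-\rho\le R<I_P(X;Y|S)$ imposed there is not needed in our proof.

(a) The printed $E_{\rm sp}$, also written $E_{\rm m}$ in [1], is $\sum_sP_S(s)\sup_\lambda\{\lambda\theta-\psi_s(\lambda)\}$. The Chernoff bound in the proof of [1, Proposition 1] yields our expression, and the supremum is then moved inside the average. The two expressions agree when $S$ is constant.

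(b) The printed $E_3$ requires $\check T=\hat T$. The corresponding error event $\mathcal E_c$ in [1] has no such requirement.

**Corollary 1 (No special message).** For every $(\omega,R,P_{SX})$ with $\min\{E_{\rm ex},E_{\rm b}\}\ge\kappa_\alpha$,

$$\kappa(\kappa_\alpha)\ge\min\{E_1,\ E_2,\ b+E_{\rm ex}\}.$$

In particular, the bounds $\kappa(\kappa_\alpha)\ge\kappa^\star_{\rm i}(\kappa_\alpha)$ for $Q_{UV}=P_UP_V$ and $\kappa(\kappa_\alpha)\ge\kappa^\star_{\rm d}(\kappa_\alpha)$ for $P_{UV}=Q_UQ_V$ in [1, Corollaries 1 and 2] hold as printed.

### B. Inner Bound via the JHTCC Scheme

Now let $\mathcal S$ and $\mathcal W$ be any finite sets. Fix $P_S$, kernels $P_{X|SUW}$ and $P_{X'|SU}$, and a continuous map $\omega'$ from PMFs on $\mathcal S\times\mathcal U$ to kernels from $\mathcal S\times\mathcal U$ to $\mathcal W$. Put

$$\Lambda(y|s,u,w)=\sum_xP_{X|SUW}(x|s,u,w)\Gamma(y|x),$$

$$G'(v,y|s)=\sum_{u,x}G_{UV}(u,v)P_{X'|SU}(x|s,u)\Gamma(y|x).$$

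For a PMF $T$ of $(S,U,V,W,Y)$, let $D'_G(T)=D(T\|T_SG_{UV}T_{W|SU}\Lambda)$. Set

$$\mathcal L'=\{T:\ D'_P(T)\le\kappa_\alpha,\ T_S=P_S,\ T_{SUW}=T_{SU}\,\omega'(T_{SU})\},$$

$$\zeta'=\max_{T\in\mathcal L'}I_T(U;W|S),\qquad\rho'=\min_{T\in\mathcal L'}I_T(V,Y;W|S),\qquad E'_{\rm b}=\rho'-\zeta'.$$

With $\hat T$ and $\check T$ ranging over $\mathcal L'$, define

$$\begin{aligned}
E'_1&=\min\{D'_Q(T):T_{SUW}=\hat T_{SUW},\ T_{SVWY}=\hat T_{SVWY}\},\\
E'_2&=\min\{D'_Q(T):T_{SUW}=\check T_{SUW},\ T_{SVY}=\hat T_{SVY},\ I_T(V,Y;W|S)\le I_{\hat T}(V,Y;W|S)\}+E'_{\rm b},\\
E'_3&=\min D(\hat T_{SVY}\|\hat T_SQ')+E'_{\rm b},\\
E_{\rm u}&=\min\{D(T_{SVY}\|T_SQ'):T_S=P_S,\ D(T_{SVY}\|T_SP')\le\kappa_\alpha\}.
\end{aligned}$$

**Theorem 2 (Corrected JHTCC bound).** For every such choice, $\kappa(\kappa_\alpha)\ge E_{\rm u}$. If $E'_{\rm b}\ge\kappa_\alpha$, then also $\kappa(\kappa_\alpha)\ge\min\{E'_1,E'_2,E'_3\}$.

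The one correction to [1, Theorem 2] is in $E'_2$. The printed version requires $\check T=\hat T$, in which case our mutual information constraint equals its entropy constraint.

### C. Comparison with the Printed Bounds

In both examples, $\Gamma$ is the binary symmetric channel with crossover probability $0.1$.

**Example 1.** Let $V$ be constant, let $U=0$ under $H_0$ and $U=1$ under $H_1$, and let $\kappa_\alpha=0.1$.

**Example 2.** Under $H_0$, let $U\sim{\rm Ber}(0.49)$ and $V\sim{\rm Ber}(0.51)$ be independent. Under $H_1$, let $U=V\sim{\rm Ber}(0.5)$. Let $\kappa_\alpha=0.0003$.

**Proposition 1 (None of the corrections can be omitted).**

(i) In Example 1, $\kappa(\kappa_\alpha)\le\log9$. Theorem 1 with the printed $E_{\rm sp}$ would give $\kappa(\kappa_\alpha)=\infty$.

(ii) In Example 2, $\kappa(\kappa_\alpha)<1.47$. Theorem 1 with the printed $E_3$, and Theorem 2 with the printed $E'_2$, would each give $\kappa(\kappa_\alpha)\ge1.5$.

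The proofs are in Appendices A and B. The parameters used there meet all the conditions of [1], so they also refute the two theorems exactly as printed.

## IV. Proofs

### A. Proof of Theorem 1

**Channel code.** For a channel code, let $\pi(m'|m)$ be the probability of decoding $m'$ when $m$ is sent.

**Lemma 1.** If $\mu=\mu_n\lesssim e^{nR}$, there are codes with messages $0,1,\dots,\mu$ such that, for all $m\ne0$,

$$\pi(0|m)\lesssim e^{-nE_{\rm sp}},\qquad\sum_{m'\ne0,m}\pi(m'|m)\lesssim e^{-nE_{\rm ex}},\qquad1-\pi(0|0)\lesssim e^{-n(E_{\rm sp}-\theta)}.$$

*Proof.* The codeword of message $0$ is a sequence $\mathbf s$ over the support of $P_S$ whose type tends to $P_S$. Let $p=P_{Y|S}^{\otimes n}(\cdot|\mathbf s)$, $q=\Gamma^{\otimes n}(\cdot|\mathbf s)$ and $\mathcal B=\{\mathbf y:q(\mathbf y)\ge e^{n\theta}p(\mathbf y)\}$. Since $\psi$ is convex and $\psi'(0)<\theta<\psi'(1)$, some $\lambda\in(0,1)$ attains $E_{\rm sp}$. As $\sum_{\mathbf y}p^{1-\lambda}q^\lambda\doteq e^{n\psi(\lambda)}$,

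$$p(\mathcal B)\le e^{-n\lambda\theta}\sum_{\mathbf y}p^{1-\lambda}q^\lambda\lesssim e^{-nE_{\rm sp}},\qquad q(\mathcal B^c)\le e^{n(1-\lambda)\theta}\sum_{\mathbf y}p^{1-\lambda}q^\lambda\lesssim e^{-n(E_{\rm sp}-\theta)}.$$

Fix $r\ge1$. Draw $3\mu$ independent words $\mathbf X_m$ from $P_{X|S}^{\otimes n}(\cdot|\mathbf s)$, and put

$$f_m=\Gamma^{\otimes n}(\mathcal B|\mathbf X_m),\qquad g_m=\sum_{m'\ne m}\prod_{i=1}^nZ(X_{m,i},X_{m',i})^{1/r}.$$

Then $\mathbb Ef_m=p(\mathcal B)$. By the arithmetic–geometric mean inequality,

$$\mathbb Eg_m\le3\mu\prod_ic_r(s_i)\lesssim e^{nR}\Big(\sum_sP_S(s)c_r(s)\Big)^n.$$

By Markov's inequality, with probability at least $1/3$ both $f_m$ and $g_m$ are at most three times their means. Some realization therefore has $\mu$ such indices. Keep those words.

Decode $0$ on $\mathcal B$, and use maximum likelihood among the kept words elsewhere. The first and third bounds follow at once. By the union–Bhattacharyya bound, the second probability is at most $\sum_{m'\ne m}\prod_iZ(X_{m,i},X_{m',i})\le g_m^r$. This gives the exponent in $E_{\rm ex}$ for each fixed $r$, and a diagonal choice $r=r_n$ gives the supremum. ∎

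**Rounding to types.** Define $\mathcal L_n$ as $\mathcal L$, but require $T_{UW}=T_U\omega(T_U)$ only to within $1/n$ in each entry. These compact sets decrease to $\mathcal L$. Hence $\zeta$, $\rho$ and the four minima, when computed with $\mathcal L_n$, converge to their values for $\mathcal L$. To see this, take a convergent subsequence of optimizers: the constraints are closed, mutual information is continuous, and the divergences are lower semicontinuous. It therefore suffices to obtain the four minima over $\mathcal L_n$. Put $\rho_n=\min_{T\in\mathcal L_n}I_T(V;W)$.

Call a type $t$ on $\mathcal U$ *active* if $D(t\|P_U)\le\kappa_\alpha$. For each active $t$, round $t\,\omega(t)$, to within $1/n$ in each entry, to a joint type $\tau_t$ with $U$-marginal $t$. By (1),

$$\tau_tP_{V|U}\in\mathcal L_n.\tag{2}$$

**Quantization codebook.** Say that $\mathbf w$ *matches* a sequence $\mathbf u$ of active type $t$ if $(\mathbf u,\mathbf w)$ has type $\tau_t$. A uniform word of type $(\tau_t)_W$ does so with a probability $p_t$ that depends only on $t$. Let *list $t$* consist of $N_t=\lceil n^2/p_t\rceil$ such words $\mathbf W_j$. All words in all lists are independent and have distinct positive indices. By (T3) and (2),

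$$N_t\doteq e^{nI_{\tau_t}(U;W)}\lesssim e^{n\zeta}.\tag{3}$$

A given $\mathbf u$ of type $t$ has no match in list $t$ with probability $(1-p_t)^{N_t}\le e^{-n^2}$.

Cut each list into consecutive *bins* of size $\lceil e^{n(\zeta-R)^+}\rceil$, the last possibly smaller. There are $\mu\lesssim e^{nR}$ bins in all, which we number $1,\dots,\mu$. By (T1), (T3) and the union bound, for every fixed $\mathbf v$ and every subset $\mathcal K$ of a bin,

$$\mathbb P\big(I(\mathbf v;\mathbf W_k)\ge\rho_n\text{ for some }k\in\mathcal K\big)\lesssim e^{n(\zeta-R)^+}e^{-n\rho}=e^{-nb}.\tag{4}$$

**Encoding.** If $\mathbf U$ has active type $t$ and a match in list $t$, let $J$ be the first matching index in that list and $M$ its bin. Otherwise let $J=M=0$. Send $M$ with the code of Lemma 1, and let $\hat M$ be the decoded message.

**Decision function.** Reject if $\hat M=0$. Otherwise let $K$ maximize $I(\mathbf V;\mathbf W_k)$ over bin $\hat M$, and let $\hat t$ label the list containing that bin. Accept if and only if there is a *witness*: a PMF $\hat T\in\mathcal L_n$ such that $\hat T_{UW}=\tau_{\hat t}$ and $\hat T_{VW}$ is the type of $(\mathbf V,\mathbf W_K)$.

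**The counting estimate.** Let $\mathbb P_G$ denote probability when the source is $G_{UV}$, averaged over the quantization codebook. Let $A_T$ be the event that $J\ne0$ and $(\mathbf U,\mathbf V,\mathbf W_J)$ has type $T$. A *rival* is an index $k\ne J$ in bin $\hat M\neq 0$ with $I(\mathbf V;\mathbf W_k)\ge\rho_n$. Let $C$ be the event that a rival exists.

**Lemma 2.** For $G\in\{P,Q\}$ and all joint types $T$,

$$\mathbb P_G(A_T)\lesssim e^{-nD_G(T)},\tag{5}$$

$$\mathbb P_G(A_T,\,C,\,\hat M=M)\lesssim e^{-n(D_G(T)+E_{\rm b})},\tag{6}$$

$$\mathbb P_G(A_T,\,C,\,\hat M\ne M)\lesssim e^{-n(D_G(T)+b+E_{\rm ex})}.\tag{7}$$

*Proof.* We may assume that $t=T_U$ is active and $T_{UW}=\tau_t$, since otherwise $A_T$ is empty. For $j$ in list $t$, let $A_{T,j}$ be the event that $(\mathbf U,\mathbf V,\mathbf W_j)$ has type $T$, whether or not $j$ is chosen. By (T2), (T3), (3) and (1),

$$\sum_j\mathbb P_G(A_{T,j})\lesssim N_t\,e^{-n[D(T_{UV}\|G_{UV})+I_T(U,V;W)]}\lesssim e^{-nD_G(T)}.\tag{8}$$

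This proves (5).

Let $m_j$ be the bin of $j$. For $m\ne0$, let $C_{m,j}$ be the event that $I(\mathbf V;\mathbf W_k)\ge\rho_n$ for some $k\ne j$ in bin $m$. Given the sources and the codebook, $\hat M$ has law $\pi(\cdot|M)$. Hence

$$\begin{aligned}
\mathbb P_G(A_T,C,J=j,\hat M=m)&=\mathbb P_G(J=j,A_{T,j},C_{m,j})\,\pi(m|m_j)\\
&\le\mathbb P_G(A_{T,j},C_{m,j})\,\pi(m|m_j)\\
&\lesssim\mathbb P_G(A_{T,j})\,e^{-nb}\,\pi(m|m_j).
\end{aligned}$$

The last step uses (4). It applies because the condition $J=j$ has been dropped, and the words $\mathbf W_k$, $k\ne j$, are independent of $(\mathbf U,\mathbf V,\mathbf W_j)$.

Summing over $m\notin\{0,m_j\}$ by Lemma 1, and then over $j$ by (8), gives (7). Taking $m=m_j$ instead gives (6) when $R<\zeta$. When $R\ge\zeta$, the bins are singletons and the event in (6) is empty. ∎

**Type I error probability.** By (T1), (T2) and the bound $e^{-n^2}$ on a failed match, $\mathbb P_P(J=0)\lesssim e^{-n\kappa_\alpha}$. By Lemma 1, $\mathbb P_P(J\ne0,\hat M\ne M)\lesssim e^{-n\kappa_\alpha}$. If $A_T$ occurs with $T\notin\mathcal L_n$, then $D_P(T)>\kappa_\alpha$, so by (5) these types also contribute $\lesssim e^{-n\kappa_\alpha}$.

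There remains the case that $\hat M=M$ and $A_T$ occurs with $T\in\mathcal L_n$. If $K=J$, then $T$ is a witness and the test accepts. If $K\ne J$, then $I(\mathbf V;\mathbf W_K)\ge I_T(V;W)\ge\rho_n$, so $K$ is a rival. By (6), this has probability $\lesssim e^{-nE_{\rm b}}$. Since $E_{\rm b}\ge\kappa_\alpha$, we obtain $\mathbb E\alpha_n\lesssim e^{-n\kappa_\alpha}$.

**Type II error probability.** Suppose the test accepts with witness $\hat T$. Then $\mathbf V$ has type $\hat T_V$, and $K$ is either $J$ or a rival. If $J\ne0$, let $T$ be the type of $(\mathbf U,\mathbf V,\mathbf W_J)$. There are four cases, and in each we sum over polynomially many types.

1. *$K=J$.* Then $T_{UW}=\hat T_{UW}$ and $T_{VW}=\hat T_{VW}$, so (5) gives the exponent $E_1$.

2. *$K\ne J$ and $\hat M=M$.* The two words lie in the same list, so $T_{UW}=\hat T_{UW}$. The choice of $K$ gives $I_T(V;W)\le I_{\hat T}(V;W)$. As $T_W=\hat T_W$, this says that $H_T(W|V)\ge H_{\hat T}(W|V)$. Thus (6) gives $E_2$.

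3. *$J\ne0$ and $\hat M\ne M$.* By (2), $T_{UW}=\check T_{UW}$ for some $\check T\in\mathcal L_n$. Thus (7) gives $E_3$.

4. *$J=0$.* Outside an event of probability at most $e^{-n^2}$, the type of $\mathbf U$ is inactive. Given any such value of $(\mathbf U,\mathbf V)$, the message $\hat M$ has law $\pi(\cdot|0)$ and is independent of the codebook. By Lemma 1 and (4), a rival then exists with probability $\lesssim e^{-n(E_{\rm sp}-\theta+b)}$. Applying (T2) to $\mathbf V$ gives $E_4$.

Therefore $\mathbb E\beta_n\lesssim e^{-n\min_iE_i}$. By Markov's inequality, some codebook has both $\alpha_n\le3\,\mathbb E\alpha_n$ and $\beta_n\le3\,\mathbb E\beta_n$. This proves Theorem 1. ∎

### B. Proof of Corollary 1

In the proof of Lemma 1, take $\mathcal B=\emptyset$, replace $\mu$ by $\mu+1$, and assign one of the kept words to message $0$. All three error probabilities are then $\lesssim e^{-nE_{\rm ex}}$. The rest of the proof is unchanged, and cases 3 and 4 both have exponent at least $b+E_{\rm ex}$.

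For $R=\zeta$, the bound becomes $\min\{E_1,\rho+E_{\rm ex}\}$, subject only to $E_{\rm ex}\ge\kappa_\alpha$. Both corollaries of [1] use this rate and impose this condition.

Their bound for testing against dependence is a minimum that includes $E_1$ and $E_{\rm ex}$, so it is no larger. Their bound for testing against independence is a minimum that includes $\rho+E_{\rm ex}$ and $\min_{\hat T\in\mathcal L}D(\hat T_{VW}\|P_V\hat T_W)$. The latter is at most $E_1$, because in that case

$$D_Q(T)\ge D(T\|P_VT_{UW})\ge D(T_{VW}\|P_VT_W).\qquad ∎$$

### C. Proof of Theorem 2

**Codebook.** Fix $\mathbf s$ with type within $1/n$ of $P_S$. Define $\mathcal L'_n$ by relaxing both equalities in $\mathcal L'$ to within $1/n$ in each entry. As before, the extrema over $\mathcal L'_n$ converge to those over $\mathcal L'$. Let $\rho'_n$ be the corresponding value of $\rho'$.

Call a joint type $t$ of $(\mathbf s,\mathbf u)$ active if $D(t\|t_SP_U)\le\kappa_\alpha$. Round $t\,\omega'(t)$ to a type $\tau_t$ with marginal $t$. Then $\tau_tP_{V|U}\Lambda\in\mathcal L'_n$. Form the lists and define $J$ as before, with all types taken jointly with $\mathbf s$. By (T3), $N_t\doteq e^{nI_{\tau_t}(U;W|S)}$, so there are $\lesssim e^{n\zeta'}$ words in all.

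**Encoding and decision function.** If $J\ne0$, generate the channel input from $(\mathbf s,\mathbf U,\mathbf W_J)$ through $P_{X|SUW}$. Otherwise generate it from $(\mathbf s,\mathbf U)$ through $P_{X'|SU}$.

Let $K$ maximize $I(\mathbf V,\mathbf Y;\mathbf W_k|\mathbf s)$ over all words, and let $\hat t$ label its list. Accept if and only if some witness $\hat T\in\mathcal L'_n$ has $\hat T_{SUW}=\tau_{\hat t}$ and has $\hat T_{SVWY}$ equal to the type of $(\mathbf s,\mathbf V,\mathbf W_K,\mathbf Y)$.

**The counting estimate.** Let $A_T$ be the event that $J\ne0$ and $(\mathbf s,\mathbf U,\mathbf V,\mathbf W_J,\mathbf Y)$ has type $T$. Let $C$ be the event that $I(\mathbf V,\mathbf Y;\mathbf W_k|\mathbf s)\ge\rho'_n$ for some $k\ne J$. For fixed $(\mathbf v,\mathbf y)$, (T3) shows that some word reaches this threshold with probability $\lesssim e^{-nE'_{\rm b}}$.

Suppose $T_{SUW}=\tau_t$. For each $j$ in list $t$, generate $\mathbf Y_j$ from $(\mathbf s,\mathbf U,\mathbf W_j)$ through $\Lambda$, and realize the channel output as $\mathbf Y=\mathbf Y_j$ on $\{J=j\}$. The tuple $(\mathbf s,\mathbf U,\mathbf V,\mathbf W_j,\mathbf Y_j)$ is independent of all the other words. By (T2) and (T3), its probability of having type $T$ has exponent

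$$D(T_{SUV}\|T_SG_{UV})+I_T(U,V;W|S)+D(T\|T_{SUVW}\Lambda)=D'_G(T)+I_T(U;W|S).$$

Dropping the condition $J=j$ and summing over the $N_t$ indices gives

$$\mathbb P_G(A_T)\lesssim e^{-nD'_G(T)},\qquad\mathbb P_G(A_T,C)\lesssim e^{-n(D'_G(T)+E'_{\rm b})}.\tag{9}$$

**Type I error probability.** If $A_T$ occurs with $T\in\mathcal L'_n$ and $C$ fails, then $K=J$ and the test accepts. So rejection requires $J=0$, or $A_T$ with $D'_P(T)>\kappa_\alpha$, or $A_T\cap C$ for some $T$. By (T2), the bound on a failed match, and (9), each has probability $\lesssim e^{-n\kappa_\alpha}$.

**Type II error probability.** Suppose the test accepts with witness $\hat T$. Then $(\mathbf s,\mathbf V,\mathbf Y)$ has type $\hat T_{SVY}$, and $C$ occurs unless $K=J$.

1. *$K=J$.* The constraints of $E'_1$ hold, and the first bound in (9) gives $E'_1$.

2. *$K\ne J$ and $J\ne0$.* The constraints of $E'_2$ hold with $\check T=\tau_tP_{V|U}\Lambda$, where $t=T_{SU}$. The inequality among them follows from the choice of $K$. The second bound in (9) gives $E'_2$.

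3. *$J=0$.* Outside an event of probability at most $e^{-n^2}$, the type of $(\mathbf s,\mathbf U)$ is inactive. Given inactivity, $(\mathbf V,\mathbf Y)$ is independent of the codebook. The probability of inactivity together with $(\mathbf V,\mathbf Y)=(\mathbf v,\mathbf y)$ is at most $Q'^{\otimes n}(\mathbf v,\mathbf y|\mathbf s)$. So (T2) and the threshold bound give $E'_3$.

Markov's inequality again selects a codebook.

**Uncoded transmission.** Always generate the input through $P_{X'|SU}$. Accept when the type $T$ of $(\mathbf s,\mathbf V,\mathbf Y)$ satisfies $D(T\|T_SP')\le\kappa_\alpha$. By (T1), (T2) and lower semicontinuity, this achieves $(\kappa_\alpha,E_{\rm u})$. ∎

## V. Conclusion

After three definitions are corrected, both inner bounds of [1] follow by counting every codeword that matches the source sequence. The lower bounds for testing against independence and against dependence need no correction. We do not claim that our corrections are the best possible. Example 2 shows that conveying the source type can limit the exponent even though it costs no rate, so protecting the type more strongly than the bin index may improve $E_3$.

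## Appendix A: Proof of Proposition 1(i)

The output laws of any two input sequences have likelihood ratio at least $9^{-n}$. Since $V$ is constant, $\beta_n\ge9^{-n}(1-\alpha_n)$. Hence $\kappa(\kappa_\alpha)\le\log9$.

Take $W$ constant, $R=0$ and $S$ uniform. Let $X=0$ given $S=0$, and let $X$ be uniform given $S=1$. Then $\zeta=\rho=0$, $I_P(X;Y|S)>0$, $E_{\rm b}=E_2=\infty$ and $E_{\rm ex}\ge-\log0.9>\kappa_\alpha$. Every member of $\mathcal L$ has $U=0$ almost surely, so $E_1$ and both versions of $E_3$ are infinite.

Finally, $\psi_0\equiv0$ and $\psi'(0)<0<\psi'(1)$. For any admissible $\theta\ne0$, the printed $E_{\rm sp}$ is therefore infinite, and so is $E_4$. ∎

## Appendix B: Proof of Proposition 1(ii)

Write $d(\cdot\|\cdot)$ for binary divergence. Let

$$\delta=d(0.5\|0.49)=d(0.5\|0.51)=-\tfrac12\log0.9996,$$

so that $\delta<\kappa_\alpha<2\delta$.

**Converse.** We use Plotkin's distance count [15] on three channel inputs. Consider any codes with type I exponent greater than $\delta$, and let $n$ be a multiple of $100$. Let $\mathcal A(\mathbf v)$ be the set of channel outputs accepted with side information $\mathbf v$.

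Draw $\mathbf Z_1,\mathbf Z_2,\mathbf Z_3$ independently and uniformly from the binary words of weights $0.49n$, $0.5n$ and $0.51n$. Encode them independently into $\mathbf X_1,\mathbf X_2,\mathbf X_3$. For $i<j$, the pair $(\mathbf Z_i,\mathbf Z_j)$ has the law of $(\mathbf U,\mathbf V)$ under $H_0$ conditioned on the two weights. That conditioning event has probability $\gtrsim e^{-n\delta}$. Hence

$$\mathbb E\big[1-\Gamma^{\otimes n}(\mathcal A(\mathbf Z_j)|\mathbf X_i)\big]\lesssim e^{n\delta}\alpha_n,$$

which decays exponentially. With probability tending to one, therefore, $\Gamma^{\otimes n}(\mathcal A(\mathbf Z_j)|\mathbf X_i)\ge1/2$ for all three pairs $i<j$.

Each coordinate contributes at most $2$ to the sum of the three Hamming distances between the inputs. So some pair $\mathbf X_i,\mathbf X_j$ with $i<j$ is at distance at most $2n/3$, and its output laws have likelihood ratio at least $9^{-2n/3}$. It follows that

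$$\sum_{j=2}^3\mathbb E\,\Gamma^{\otimes n}(\mathcal A(\mathbf Z_j)|\mathbf X_j)\ge\big(\tfrac12-o(1)\big)\,9^{-2n/3}.$$

Under $H_1$ we have $\mathbf U=\mathbf V$, so the $j$th term is the acceptance probability given the $j$th weight. Each of these weights has probability $\gtrsim e^{-0.001n}$. The type II exponent is thus at most $\frac23\log9+0.001<1.47$. This holds for every type I exponent above $\delta$, so it passes to the closure in Definition 1.

**The printed minima are infinite.** Suppose that $T$ has finite $D_Q(T)$, and shares both its $U$-marginal and its $V$-marginal with a single $\hat T\in\mathcal L$. Since $Q_{UV}$ is supported on $U=V$, both marginals equal some ${\rm Ber}(a)$. As $P_{UV}$ is a product, convexity and symmetry give

$$D(\hat T_{UV}\|P_{UV})\ge d(a\|0.49)+d(a\|0.51)\ge2\delta>\kappa_\alpha,$$

a contradiction. The same argument applies to $D'_Q$ and $\mathcal L'$. Thus $E_1$, $E'_1$ and the printed $E_3$, $E'_2$ are all infinite.

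**The printed SHTCC bound.** Take $W$ constant, $R=0$, $S\equiv0$, $X\sim{\rm Ber}(0.95)$ and $\theta=-1.5$. Then $\zeta=\rho=0$, $E_{\rm b}=E_2=\infty$, $I_P(X;Y|S)>0$ and $Y\sim{\rm Ber}(0.86)$. Since $-\psi'(0)=d(0.86\|0.1)>1.58$, this $\theta$ is admissible.

The two versions of $E_{\rm sp}$ agree, and $\lambda=0.04$ gives $E_{\rm sp}>0.001>\kappa_\alpha$. Taking $r=1$ gives $E_{\rm ex}\ge-\log0.962>\kappa_\alpha$. The printed bound is therefore at least $E_4\ge-\theta=1.5$.

**The printed JHTCC bound.** Take $S$ constant, $W\sim{\rm Ber}(0.95)$ independent of $U$, $X=W$ and $X'=0$. Then $\zeta'=0$. By Pinsker's inequality, every $\hat T\in\mathcal L'$ has $\hat T_{WY}$ within total variation distance $0.013$ of ${\rm Ber}(0.95)\,\Gamma$. Hence $\hat T_Y(1)\ge0.847$, and

$$\hat T_{WY}(0,0)-\hat T_W(0)\hat T_Y(0)\ge0.032-0.05\cdot0.153>0.024.$$

A second use of Pinsker's inequality gives $E'_{\rm b}=\rho'\ge2(0.024)^2>\kappa_\alpha$. The printed bound is therefore at least $E'_3\ge d(0.847\|0.1)>1.5$. ∎

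## References

[1] S. Sreekumar and D. Gündüz, "Distributed hypothesis testing over a noisy channel: Error-exponents trade-off," arXiv:1908.07521. Statements and numbering refer to the version in which the SHTCC and JHTCC bounds are Theorems 1 and 2.

[2] R. Ahlswede and I. Csiszár, "Hypothesis testing with communication constraints," *IEEE Trans. Inf. Theory*, vol. 32, 1986.

[3] T. S. Han, "Hypothesis testing with multiterminal data compression," *IEEE Trans. Inf. Theory*, vol. 33, 1987.

[4] H. Shimokawa, T. S. Han and S. Amari, "Error bound of hypothesis testing with data compression," in *Proc. IEEE ISIT*, 1994.

[5] T. S. Han and K. Kobayashi, "Exponential-type error probabilities for multiterminal hypothesis testing," *IEEE Trans. Inf. Theory*, vol. 35, 1989.

[6] S. Sreekumar and D. Gündüz, "Distributed hypothesis testing over discrete memoryless channels," *IEEE Trans. Inf. Theory*, vol. 66, 2020; arXiv:1802.07665.

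[7] S. Salehkalaibar and M. Wigger, "Distributed hypothesis testing based on unequal-error protection codes," *IEEE Trans. Inf. Theory*, vol. 66, 2020; arXiv:1806.05533.

[8] S. Borade, B. Nakiboğlu and L. Zheng, "Unequal error protection: An information-theoretic perspective," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[9] N. Weinberger and Y. Kochman, "On the reliability function of distributed hypothesis testing under optimal detection," *IEEE Trans. Inf. Theory*, vol. 65, 2019; arXiv:1801.03687.

[10] N. Weinberger, Y. Kochman and M. Wigger, "Exponent trade-off for hypothesis testing over noisy channels," in *Proc. IEEE ISIT*, 2019.

[11] Y. Kochman and L. Wang, "Improved random-binning exponent for distributed hypothesis testing," arXiv:2306.14499.

[12] P. Minero, S. H. Lim and Y.-H. Kim, "Hybrid coding: An interface for joint source-channel coding and network communication," arXiv:1306.0530.

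[13] R. G. Gallager, "A simple derivation of the coding theorem and some applications," *IEEE Trans. Inf. Theory*, vol. 11, 1965.

[14] I. Csiszár and J. Körner, *Information Theory: Coding Theorems for Discrete Memoryless Systems*, 2nd ed. Cambridge University Press, 2011.

[15] M. Plotkin, "Binary codes with specified minimum distance," *IRE Trans. Inf. Theory*, vol. 6, 1960.
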